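# The Cost of Simulating a Multiple Threshold Gate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiple threshold (LTM) gate forms one weighted sum of $n$ inputs and compares it with $k$ thresholds. We ask how many wires a circuit of ordinary threshold (LT) gates needs to simulate it in the worst case, when the circuit may have any depth and any real weights. For $\log^2 n\le k\le n$ we obtain three results. (i) Some LTM gates require $\Omega(n\log k/\log\log k)$ wires, so binary search, which uses $O(n\log k)$, is optimal to within a factor $O(\log\log k)$. (ii) If the LTM weights are integers of magnitude at most $n^K$, with $1\le K\le\log k/\log\log k$, the cost is $\Theta(Kn)$. (iii) Consequently, the worst-case cost is linear in $n$ exactly when the bound on the LTM weights is polynomial. The hard gates are chosen at random. The proof uses an unbalanced version of the monochromatic rectangle theorem for halfspaces.

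Category: Theory, Circuit Complexity.

## 1 Introduction

Most of the hardware in an artificial neuron goes into its weights, so it is attractive to use one weighted sum many times. A multiple threshold element does this by comparing the sum with several thresholds [Haring 66]. Bohossian and Bruck studied this element, under the name LTM, as an alternative to circuits of Linear Threshold (LT) gates [Bohossian 96]. They observed that the usual two-layer LT circuit for a gate with $n$ inputs and $n$ thresholds repeats every weight $n$ times. Replacing that circuit by one LTM element reduces the layout from quadratic to linear size.

This comparison concerns one particular LT circuit. How much of the saving remains against the best one? In particular, can every such LTM gate be simulated with $O(n)$ wires?

For small depth much is known. The $n$-variable XOR, which is a single LTM gate, needs superlinearly many wires at every fixed depth [Impagliazzo 97]. Zhou and Li recently strengthened these bounds and, using a hypercube slicing theorem of Wang and Zhang, obtained $\Omega(n^2/\log n)$ at depth two [Zhou 26]. However, XOR has circuits with $O(n)$ wires once the depth is free. Communication arguments that split the inputs between two parties apply at any depth, but give at most linear bounds [Roychowdhury 94]. Direct counting also fails, because one LT gate with $n$ wires can already compute $2^{\Theta(n^2)}$ different functions [Muroga 71]. We know of no earlier superlinear lower bound for this simulation at unrestricted depth.

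For gates with $n$ inputs and at most $k$ thresholds, where $\log^2 n\le k\le n$, we prove the following.

- Some gates need $\Omega(n\log k/\log\log k)$ wires in every LT circuit, while $O(n\log k)$ wires always suffice.
- For integer weights of magnitude at most $n^K$, with $1\le K\le \log k/\log\log k$, the worst-case cost is $\Theta(Kn)$.
- The worst-case cost is $O(n)$ if and only if the bound on the weights is polynomial in $n$.

The lower bound is the main contribution. The upper bounds use classical techniques. For unrestricted weights a factor of $\log\log k$ separates the two, and we do not close this gap.

### 1.1 Definitions and Examples

Logarithms are in base 2. We put $sgn(y)=1$ for $y\ge0$ and $sgn(y)=0$ for $y<0$.

**Definition 1** *(LT circuit)*
An LT gate of fan-in $m$ computes $sgn(a_0+a_1z_1+\dots+a_mz_m)$, with real $a_i$ and binary $z_i$. An LT circuit is an acyclic network of such gates with one output gate. Its depth, fan-in and fan-out are unrestricted. Its number of wires is the sum of the fan-ins.

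**Definition 2** *(LTM gate)*
An LTM gate computes $f(X)=h(w\cdot X)$ for $X\in\{0,1\}^n$, where $w\in\mathbb Z^n$ and $h:\mathbb Z\to\{0,1\}$. A *transition*, or threshold, of the gate is an integer $\theta$ with $h(\theta-1)\ne h(\theta)$.

**Definition 3** *(Simulation cost)*
$L(n,k,K)$ is the least $s$ such that every LTM gate with $n$ inputs, at most $k$ transitions and $|w_i|\le n^K$ is computed by an LT circuit with at most $s$ wires. The value $K=\infty$ means that the weights are unrestricted.

**Example 1** *(Two layers)*
Up to an additive constant, $f$ is an alternating sum of the comparisons $sgn(w\cdot X-\theta)$ over its transitions. This gives the circuit considered in [Bohossian 96], with $k(n+1)$ wires.

**Example 2** *(AND)*
The AND of $n$ variables has unit weights and one transition, and depends on every input. Hence $L(n,k,K)\ge n$ for $k,K\ge1$.

Our results are contained in the following statement.

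**Theorem 4** *(Cost of simulation)*
There are constants $\alpha,\beta>0$ such that the following holds for all sufficiently large $n$. Let $16\log n\le k\le n$ and $1\le K\le\infty$, and put $\kappa=k/\log n$. Then

$$\alpha\, n\min\Big\{K,\frac{\log\kappa}{\log\log\kappa}\Big\}\ \le\ L(n,k,K)\ \le\ \beta\, n\min\{K,\log k\}.$$

When $k\ge\log^2n$ we have $\sqrt k\le\kappa\le k$, so $\kappa$ may be replaced by $k$ after halving $\alpha$.

### 1.2 Organization

Section 2 proves Theorem 4, beginning with the upper bounds. Section 3 applies it to small weights, to layouts and to circuits of LTM gates. Section 4 lists the remaining questions.

## 2 Bounds on the Simulation Cost

We first give two simulations. We then prove two lemmas, construct the hard gates, and combine these ingredients in the lower bound.

### 2.1 Simulations

The first simulation is binary search. Letting earlier gates shift the threshold of a later one is a classical device [Kautz 61], [Siu 91].

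**Lemma 5** *(Binary search)*
An LTM gate with $m$ inputs and $k\ge1$ transitions has an LT circuit with $m\lceil\log(k+1)\rceil+O(k)$ wires.

**Proof:** Let $b=\lceil\log(k+1)\rceil$. Extend the transitions to a set of $2^b-1$ integers and arrange them in a complete binary search tree, with $\theta_v$ at node $v$. Let $e_v$ indicate that the search for $w\cdot X$ visits $v$. At the root, $e_v=1$. The comparison at level $i$ is the single gate

$$sgn\Big(w\cdot X-\sum_{v\text{ at level }i}\theta_ve_v\Big),$$

which has $m+2^i$ wires. Each indicator at the next level is the AND of its parent's indicator with this comparison or its negation, and costs two wires. The leaf reached determines $h(w\cdot X)$, so the output is an OR of leaf indicators. The total is $mb+O(2^b)$. □

The second simulation groups inputs that have equal coefficients, in the manner of [Lupanov 56].

**Lemma 6** *(Grouping)*
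If $k\le n$ and $1\le K<\infty$, then $L(n,k,K)=O(Kn)$.

**Proof:** By negating inputs and shifting $h$, we may assume that $w_i\ge0$. This costs at most $n$ wires. Write the weights in base $b=\lceil\sqrt n\,\rceil$, using at most $3K$ digits. Let $N_{j,a}$ be the sum of those $x_i$ for which digit $j$ of $w_i$ equals $a$. Then

$$w\cdot X=\sum_{j,a}a\,b^jN_{j,a}.$$

A tree of adders computes the sum of $m$ bits in binary with $O(m)$ wires. For each $j$ the groups partition the inputs, so all the $N_{j,a}$ together cost $O(Kn)$ wires.

These numbers have $O(K\sqrt n\log n)$ bits in total, and $w\cdot X$ is a linear form in those bits. Lemma 5 completes the circuit with $O(K\sqrt n\log^2n+k)=O(Kn)$ further wires. □

Lemmas 5 and 6 prove the upper bound in Theorem 4.

### 2.2 Rectangles and Residues

Consider the signs of the inner products between two finite families of vectors in $\mathbb R^m$. One can keep a fraction $2^{-m-1}$ of each family so that the sign becomes constant [Alon 05]. We need to keep much more of one family, and can afford to keep less of the other.

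We use Forster's theorem [Forster 02]: *if $z_1,\dots,z_N\in\mathbb R^D$, where $N\ge D$, and any $D$ of them are linearly independent, then there is an invertible matrix $T$ such that the unit vectors $z'_i=Tz_i/|Tz_i|$ satisfy*

$$\frac1N\sum_i(\xi\cdot z'_i)^2=\frac{|\xi|^2}{D}\qquad\text{for all }\xi\in\mathbb R^D.$$

We apply it to tensor powers. The idea of passing to tensor powers to compare a maximum with a high moment appears in [Barvinok 03] and [Latała 20].

**Lemma 7** *(Unbalanced rectangles)*
Let $8\le\ell\le m$. Let $(u_a)_{a\in A}$ and $(v_b)_{b\in B}$ be finite nonempty families in $\mathbb R^m$ with all $u_a\cdot v_b\ne0$. There are subsets $A'\subseteq A$ and $B'\subseteq B$ such that $u_a\cdot v_b$ has constant sign on $A'\times B'$ and

$$|A'|\ge\ell^{-2m}|A|,\qquad |B'|\ge\ell^{-6m/\ell}|B|.$$

**Proof:** Put $q=\lceil m/\ell\rceil\le2m/\ell$. Let $\Phi(v)\in\mathbb R^D$ list the monomials of degree $q$ in the coordinates of $v$. Then

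$$D=\binom{m+q-1}{q}\le\big(e(\ell+1)\big)^q\le(\ell^2/2)^q .$$

Hence $2D\le\ell^{2q}$ and $4D\le\ell^{6m/\ell}$. If $|B|\le D$, take one element of $B$ and the more frequent sign against it. So assume that $|B|>D$.

The monomials are linearly independent functions. Therefore the determinant of $D$ vectors $\Phi(v_b)$ is a nonzero polynomial in the coordinates of the $v_b$. After a small generic perturbation of the $v_b$, which changes no sign, any $D$ of the $\Phi(v_b)$ are independent.

Let $T$ be given by Forster's theorem for these vectors. Since $\Phi$ is homogeneous, we can multiply each $v_b$ by a positive number so that $T\Phi(v_b)$ is a unit vector. Define

$$\|u\|=\max_{b\in B}|u\cdot v_b|.$$

For each $u$ there is a $\xi$ such that $(u\cdot v)^q=\xi\cdot T\Phi(v)$ for all $v$. It follows that

$$\|u\|^{2q}\le|\xi|^2=\frac{D}{|B|}\sum_{b\in B}(u\cdot v_b)^{2q}.\tag{1}$$

In particular, $\|u\|=0$ forces $\xi=0$ and thus $u=0$, so $\|\cdot\|$ is a norm. Rescale every $u_a$ to have $\|u_a\|=1$.

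Choose a maximal subfamily of the $u_a$ with pairwise distances greater than $1/(2\ell)$ in this norm. The balls of radius $1/(4\ell)$ around its members are disjoint and lie in the ball of radius $1+1/(4\ell)$. Comparing volumes, it has at most $(4\ell+1)^m\le\ell^{2m}$ members. By maximality, one member $u$ is within distance $1/(2\ell)$ of $u_a$ for at least $\ell^{-2m}|A|$ indices $a$. These indices form $A'$.

By (1), the average of $(u\cdot v_b)^{2q}$ is at least $1/D$. Each term is at most 1, and the terms with $|u\cdot v_b|<1/\ell$ contribute at most $\ell^{-2q}\le1/(2D)$ to the average. So at least $|B|/(2D)$ indices satisfy $|u\cdot v_b|\ge1/\ell$. Let $B'$ consist of those with the more frequent sign. Then $|B'|\ge|B|/(4D)$.

For $a\in A'$ and $b\in B'$ we have $|u_a\cdot v_b-u\cdot v_b|\le1/(2\ell)$, so $u_a\cdot v_b$ has that same sign. □

The second lemma says that, on a large subset of the cube, almost every linear form with small coefficients visits every quarter of the residues modulo a prime. We use the Sauer–Shelah lemma [Sauer 72], [Shelah 72]: *if $B\subseteq\{0,1\}^n$ and $|B|>\sum_{i<j}\binom ni$, then on some set of $j$ coordinates the members of $B$ show all $2^j$ patterns.* The auxiliary polynomial in the proof is a device from Turán's power sum method [Turán 84].

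**Lemma 8** *(Few vectors leave a gap)*
Let $t\ge2^{60}$ be an integer and let $p$ be a prime with $t^2<p\le n/t^2$. Let $B\subseteq\{0,1\}^n$ have $|B|\ge2^{0.92n}$. Say that $d\in\{0,\dots,t-1\}^n$ *leaves a gap* if the values $d\cdot X$, $X\in B$, miss some $\lfloor p/4\rfloor$ consecutive residues modulo $p$. Then at most $t^{0.9n}$ vectors leave a gap.

**Proof:** The binary entropy of $1/3$ is below $0.92$, so $\sum_{i<n/3}\binom ni<|B|$. Thus $B$ shows all patterns on a set $I$ of at least $n/3$ coordinates. Choose one member of $B$ for each pattern, and let $X$ be uniform among the chosen members. The coordinates of $X$ in $I$ are independent uniform bits.

Put $\omega=e^{2\pi i/p}$ and $N=t^2$. For $a,y\in\mathbb Z_p$ define

$$F(d,a)=\mathbb E\,\omega^{a\,d\cdot X},\qquad G(y)=\frac1t\sum_{b=0}^{t-1}\omega^{by}.$$

*Most frequencies have small coefficients.* Let $Z$ be the sum of $N$ uniform bits minus the sum of $N$ others, all independent. Since $|Z|\le N<p$,

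$$\Pr[Z\equiv0\bmod p]=\binom{2N}{N}4^{-N}\le1/t.$$

For $y\not\equiv0$, the average of $|G(ay)|^2$ over $a\in\mathbb Z_p$ is $1/t$. So the average of $\gamma(a)=\mathbb E|G(aZ)|^2$ is at most $2/t$. The set $\Lambda=\{a:\gamma(a)>8/t\}$ therefore has at most $\lfloor p/4\rfloor$ elements, and it contains 0.

Let $Y$ be the sum of $N$ copies of $X$ minus the sum of $N$ others, all independent. Its coordinates in $I$ are independent copies of $Z$. For uniform $d$ and $a\notin\Lambda$, the bound $|G|\le1$ and the Cauchy–Schwarz inequality give

$$\mathbb E_d|F(d,a)|^{2N}=\mathbb E\prod_{i=1}^nG(aY_i)\le\big(\mathbb E|G(aZ)|\big)^{|I|}\le(8/t)^{n/6}.\tag{2}$$

*A gap forces a large coefficient.* Put $g=|\Lambda|-1$ and

$$P(z)=\prod_{a\in\Lambda\setminus\{0\}}(z-\omega^{-a})=\sum_{j=0}^gP_jz^j.$$

On the unit circle $|P(z)|\le2^g$. Since $\prod_{a\ne0}(1-\omega^{-a})=p$ and each factor has modulus at most 2, we also have $|P(1)|\ge p\,2^{g-p}$.

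If $d$ leaves a gap, then $d\cdot X$ misses the residues $c,c+1,\dots,c+g$ for some $c$. Fourier inversion gives

$$0=p\sum_{j=0}^gP_j\Pr[d\cdot X\equiv c+j]=P(1)+\sum_{a\notin\Lambda}F(d,a)\,\omega^{-ac}P(\omega^{-a}).$$

Hence $|F(d,a)|\ge2^{-p}$ for some $a\notin\Lambda$.

Now apply Markov's inequality to (2) and sum over $a$. Since $pN\le n$ and $p\le2^n$, the fraction of vectors that leave a gap is at most

$$p\,2^{2pN}(8/t)^{n/6}\le(8^7/t)^{n/6}\le t^{-n/10}.$$

□

### 2.3 The Hard Gates

Let $n$ be large. Fix an integer $t$ and a real number $\lambda$ with

$$2^{60}\le t\le n^{1/5},\qquad 1\le\lambda\le\frac{\log t}{\log\log t}.\tag{3}$$

By Bertrand's postulate there is a prime $p$ with $n/(2t^2)<p\le n/t^2$. It satisfies $p>t^2$. Put

$$r=\Big\lceil\frac{\lambda\log n}{\log t}\Big\rceil,\qquad M=50t^3.$$

Then $r\le\log n$, $\ n^\lambda\le t^r\le t\,n^\lambda$ and $Mp>25nt$.

We define a gate for every sequence $d_1,\dots,d_r$ of vectors in $\{0,\dots,t-1\}^n$, which we call its *digits*. Its weight vector is

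$$w=\sum_{j=1}^rM^{r-j}d_j.$$

Let $B_1=\{0,1\}^n$. Given $B_j$, let $c_j$ be the most frequent value of $d_j\cdot X$ on $B_j$, taking the least in case of a tie. Put

$$B_{j+1}=\{X\in B_j:d_j\cdot X=c_j\}.$$

The set $B_j$ depends only on $d_1,\dots,d_{j-1}$. Since $0\le d_j\cdot X<nt$, we have $|B_j|\ge2^n(nt)^{-r}$.

For an integer $y$ let

$$z_j(y)=M^{j-r}\Big(y-\sum_{i\le j}c_iM^{r-i}\Big).$$

Say that *level $j$ accepts $y$* if $|z_j(y)|\le2nt$ and the real number $z_j(y)$, reduced modulo $p$, lies in $[p/2,p)$. Set $h(y)=1$ exactly when some level accepts $y$, and let $f(X)=h(w\cdot X)$.

The purpose of this definition is that, on $B_j$, the gate tests the residue of $d_j\cdot X$ whatever the later digits are.

**Lemma 9** *(Properties of the gates)*
The gate $f$ has weights at most $n^{5\lambda}$ and at most $t^4\log n$ transitions. For $1\le j\le r$ and $X\in B_j$, let $\rho=(d_j\cdot X-c_j)\bmod p$. Then $f(X)=1$ if $\rho\in[p/2,3p/4)$, and $f(X)=0$ if $\rho\in[p/8,3p/8)$.

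**Proof:** The weights satisfy $0\le w_i<M^r\le t^{4r}\le t^4n^{4\lambda}\le n^{5\lambda}$. Each level accepts a union of at most $4nt/p+2\le10t^3$ intervals. So there are at most $20rt^3\le t^4\log n$ transitions.

Let $X\in B_j$ and write $z_i=z_i(w\cdot X)$. For $i\le j$,

$$z_i=d_i\cdot X-c_i+\varepsilon_i,\qquad 0\le\varepsilon_i=\sum_{l>i}M^{i-l}d_l\cdot X\le\frac{nt}{M-1}<\frac p8.$$

For $i<j$ this gives $z_i=\varepsilon_i$, so level $i$ does not accept. Also $|z_j|\le2nt$. If $\rho\in[p/2,3p/4)$, level $j$ therefore accepts.

If $\rho\in[p/8,3p/8)$, then $z_j\bmod p$ lies in $[p/8,p/2)$. Level $j$ does not accept, and $|z_j|\ge p/8$. The recurrence $z_{i+1}=Mz_i-c_{i+1}$ shows that $|z_i|\ge p/8$ implies

$$|z_{i+1}|\ge Mp/8-nt>2nt\ge p/8.$$

By induction, no later level accepts. □

### 2.4 Separation

The lower bound treats the gates of a circuit in two ways. The wiring and the gates of small fan-in have a short description, so they carry little information about at least one digit. Gates of large fan-in need not have a short description. We make them constant, one at a time, using Lemma 7. Lemma 8 then shows that too many inputs and too many choices of that digit remain.

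**Theorem 10** *(Almost all the gates are hard)*
Assume (3), with $n$ sufficiently large. Fewer than a fraction $t^{-rn/100}$ of the digit sequences give a gate that has an LT circuit with at most $s=\lfloor\lambda n/1000\rfloor$ wires.

**Proof:** Suppose otherwise, and fix one such circuit for each sequence that has one. Delete the gates with no path to the output, so that at most $s+1$ remain. Number them in topological order. Increase the constant term of each gate slightly, so that its function is unchanged and its weighted sum is never zero.

*Fixing the skeleton.* Put $\ell=\log t$. Call a gate *narrow* if its fan-in is less than $\ell$, and *wide* otherwise. The *skeleton* of a circuit consists of its graph and the Boolean functions of its narrow gates.

Since $n/2000\le s\le n\log n$, the number of graphs is at most

$$(s+1)\big((n+s+1)^2+1\big)^s\le n^{3s}.$$

There are at most $2^{(m+1)^2}$ threshold functions of $m$ variables [Chow 61]. For a narrow gate this is at most $n^{m+1}$, and the sum of $m+1$ over all gates is at most $2s+1\le3s$. Hence there are at most

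$$n^{6s}\le n^{0.006\lambda n}\le t^{0.006rn}$$

skeletons. Some set $\mathcal D$ of at least $t^{0.98rn}$ digit sequences therefore shares one skeleton.

*Choosing a digit.* Some prefix $d_1,\dots,d_{j-1}$, with $1\le j\le r$, is followed in $\mathcal D$ by at least $t^{0.98n}$ different values of $d_j$. Otherwise we would have $|\mathcal D|<t^{0.98rn}$. Let $A$ be the set of these values. For each $d\in A$, fix a sequence in $\mathcal D$ beginning with $d_1,\dots,d_{j-1},d$, and let $C_d$ be its circuit. All these sequences have the same set $B_j$, which we call $B$. At this point

$$|A|\ge t^{0.98n},\qquad |B|\ge2^{\,n-2\log^2n}.$$

*Making the circuits agree.* We go through the gates in order and shrink $A$ and $B$ to maintain the following property: for every $X\in B$, each gate already treated has the same value on $X$ in all the circuits $C_d$, $d\in A$.

A narrow gate needs no shrinking, since its function belongs to the skeleton.

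Consider a wide gate of fan-in $m$. For $X\in B$, let $v_X\in\mathbb R^{m+1}$ consist of a 1 followed by the values entering the gate. By the maintained property, $v_X$ does not depend on $d$. Let $u_d\in\mathbb R^{m+1}$ consist of the constant term and the weights of the gate in $C_d$. The gate outputs $sgn(u_d\cdot v_X)$. Apply Lemma 7 in dimension $m+1\le2m$. It makes this output constant, while shrinking $A$ by a factor of at most $\ell^{4m}$ and $B$ by a factor of at most $\ell^{12m/\ell}$.

The fan-ins sum to at most $s$, and (3) gives $\ell^s\le t^{n/1000}$. The total factors lost are therefore at most

$$\ell^{4s}\le t^{0.004n}\ \text{ for }A,\qquad \ell^{12s/\ell}\le2^{0.012n}\ \text{ for }B.$$

At the end, all remaining circuits compute the same function on $B$. Keep the part of $B$ on which this function takes its more frequent value. Now $C_d(X)$ is constant on $A\times B$, and

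$$|A|\ge t^{0.976n}>t^{0.9n},\qquad |B|\ge2^{\,0.988n-2\log^2n-1}\ge2^{0.92n}.$$

*The contradiction.* By Lemma 8, some $d\in A$ leaves no gap on $B$. Consider the LTM gate computed by $C_d$, with its own value of $c_j$. Each of the two intervals in Lemma 9 contains $\lfloor p/4\rfloor$ consecutive integers, so $(d\cdot X-c_j)\bmod p$ visits both as $X$ ranges over $B\subseteq B_j$. Thus $C_d$ takes both values on $B$, which is a contradiction. □

**Proof of Theorem 4:** Only the lower bound remains. If $K<5$ or $\kappa<2^{300}$, the minimum in that bound is at most an absolute constant, and Example 2 suffices. Otherwise take

$$t=\lfloor\kappa^{1/5}\rfloor,\qquad\lambda=\min\Big\{\frac K5,\frac{\log t}{\log\log t}\Big\}.$$

These values satisfy (3). By Lemma 9, all the gates of Section 2.3 have at most $k$ transitions and weights at most $n^K$. By Theorem 10, one of them needs more than $\lambda n/1000$ wires. Since $\kappa^{1/6}\le t\le\kappa$, we have $\lambda\ge\frac16\min\{K,\log\kappa/\log\log\kappa\}$. □

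## 3 Applications

In [Bohossian 96] the class $\widehat{LTM}$ is defined by requiring polynomial weights. Theorem 4 shows that this is also the exact range of weights in which every gate has a linear simulation.

**Corollary 11** *(Linear cost and small weights)*
Let $k(n)\le n$ satisfy $k(n)/\log n\to\infty$, and let $K(n)\ge1$. Then $L(n,k(n),K(n))=O(n)$ if and only if $K(n)=O(1)$.

**Proof:** One direction is Lemma 6. For the other, $\log\kappa/\log\log\kappa$ tends to infinity, so the lower bound of Theorem 4 is $O(n)$ only when $K(n)=O(1)$. □

**Example 3** *(Layouts)*
Charge one unit of area for each weight and each threshold, regardless of precision, as in the comparison of [Bohossian 96]. An LTM gate with $n$ inputs and at most $n$ transitions then costs $O(n)$. By Theorem 4, for some such gates every LT layout costs $\Omega(n\log n/\log\log n)$. So no redesign of the LT circuit removes the advantage of LTM. On the other hand, $O(n\log n)$ weights and thresholds always suffice. This upper bound does not count the area needed for routing.

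**Example 4** *(Gates with fewer transitions)*
Consider circuits of LTM gates with arbitrary weights and at most $k'\ge2$ transitions each. Define their size as the number of wires plus the total number of transitions. By Lemma 5, such a circuit of size $S$ becomes an LT circuit with $O(S\log k')$ wires. Hence some single gate with $n$ inputs and at most $n$ transitions requires

$$S=\Omega\Big(\frac{n\log n}{\log k'\,\log\log n}\Big).$$

This is superlinear whenever $\log k'=o(\log n/\log\log n)$.

## 4 Conclusions

We asked how much an LTM gate saves over the best LT circuit of any depth. For $\log^2n\le k\le n$ transitions and weights at most $n^K$, the worst-case saving is a factor $\Theta(K)$ throughout $1\le K\le\log k/\log\log k$. For all larger weights it lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$.

Two questions remain. (i) Is $L(n,n,\infty)=\Theta(n\log n)$? Our loss of $\log\log n$ comes from the factors $\log\ell$ in the exponents of Lemma 7. (ii) Is the cost superlinear when $k$ grows but $k=O(\log n)$? Our construction gives no superlinear bound there, because it needs enough digits to outweigh the information in the wiring.

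## References

[Alon 05] N. Alon, J. Pach, R. Pinchasi, R. Radoičić and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111:310–326, 2005.

[Barvinok 03] A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 2003.

[Bohossian 96] V. Bohossian and J. Bruck. Multiple Threshold Neural Logic. Caltech technical report, 1996. Also in *Advances in Neural Information Processing Systems 10*.

[Chow 61] C. K. Chow. On the characterization of threshold functions. In *Proc. 2nd Symp. on Switching Circuit Theory and Logical Design*, pp. 34–38, 1961.

[Forster 02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.

[Haring 66] D. R. Haring. Multi-threshold threshold elements. *IEEE Trans. on Electronic Computers*, EC-15:45–65, 1966.

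[Impagliazzo 97] R. Impagliazzo, R. Paturi and M. Saks. Size-depth tradeoffs for threshold circuits. *SIAM J. Comput.*, 26:693–707, 1997.

[Kautz 61] W. H. Kautz. The realization of symmetric switching functions with linear-input logical elements. *IRE Trans. on Electronic Computers*, EC-10:371–378, 1961.

[Latała 20] R. Latała and P. Nayar. Hadamard products and bounds on moments of random vectors. *Advances in Mathematics*, 375, 2020.

[Lupanov 56] O. B. Lupanov. On rectifier and contact-rectifier circuits. *Doklady Akad. Nauk SSSR*, 111:1171–1174, 1956.

[Muroga 71] S. Muroga. *Threshold Logic and its Applications.* Wiley-Interscience, 1971.

[Roychowdhury 94] V. Roychowdhury, A. Orlitsky and K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. *IEEE Trans. on Information Theory*, 40:467–474, 1994.

[Sauer 72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

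[Shelah 72] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 41:247–261, 1972.

[Siu 91] K.-Y. Siu, V. Roychowdhury and T. Kailath. Depth-size tradeoffs for neural computation. *IEEE Trans. on Computers*, 40:1402–1412, 1991.

[Turán 84] P. Turán. *On a New Method of Analysis and its Applications.* Wiley-Interscience, 1984.

[Zhou 26] H. Zhou and J. Li. ScaleShift: Base-Two Wire Lower Bounds for Threshold Circuits. arXiv:2612.00239, 2026.
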